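# Learning the Conditional Risk from Experience: an Empirical Bayes Approach to Non-Degenerate Scenario Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the risk of a scenario solution, conditional on its complexity, cannot be assessed without extra information. Garatti and Campi bounded it by means of a prior on the distribution of the complexity, and suggested that this prior could come from experience. We show that experience reveals the conditional distribution itself, and we determine how fast. Consider $M$ past non-degenerate problems drawn from an unknown prior, each with $N$ scenarios. Let $h\le N/2$ be a complexity of probability at least $\gamma$, where $e^{-N}\le\gamma\le1/16$, and put $\lambda=\ln(1/\gamma)$. From each past problem we keep one bit, which tells whether a sub-sample has complexity $h$. With confidence $1-\gamma$, these bits determine the conditional distribution up to $\gamma$ in probability and up to a constant times

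$$\frac{\sqrt{\lambda(h+\lambda)}}{N}\cdot\min\left\{1,\sqrt{\frac{\lambda}{\min\{\ln M,N\}}}\right\}$$

in the risk. For $\gamma\le c/(h+1)^2$ this is optimal up to an absolute constant, even among estimators that see all past scenarios and $N$ validation scenarios per problem. If spare scenarios are available and $h\le N/320$, degenerate problems can be treated at a possibly slower rate.

## I. INTRODUCTION AND PROBLEM POSITION

Let $f$ be a convex cost on a convex set $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal X_\delta$ be a convex constraint that depends on a random element $\delta$ with distribution $\mathbb P$. From independent scenarios $\delta_1,\delta_2,\ldots$ one forms the programs

$$SP_m:\qquad \min_{x\in\mathcal X}f(x)\quad\text{subject to: }x\in\bigcap_{i=1}^m\mathcal X_{\delta_i},\qquad m=0,1,2,\ldots \tag{1}$$

We assume that each of them has a solution $x_m^*$, made unique by a fixed convex tie-break rule, and that all quantities below are measurable. The user has $N$ scenarios and adopts $x_N^*$.

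*Definition 1 (violation):* The violation, or risk, of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ★

*Definition 2 (complexity and non-degeneracy):* A set of indices is a *support set* of $SP_m$ if the corresponding scenarios alone give the solution $x_m^*$. It is *irreducible* if no proper subset is a support set. The *complexity* $s_m^*$ is the least cardinality of a support set. $\mathbb P$ is *non-degenerate* if, for every $m$, the irreducible support set is almost surely unique. ★

The classical theory bounds the distribution of $V(x_N^*)$ in terms of $d$, [3], [4]. Later work bounds the joint probability of a small complexity and a large risk, [5], [6], [8], [9]. A user who has observed $s_N^*=h$ would rather know the distribution of the risk given this observation.

Garatti and Campi [1], [2] proved that no distribution-free statement of this kind is possible. They therefore let $\mathbb P=\mathbb P_\vartheta$, with $\vartheta$ drawn from a prior $\pi$, and studied

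$$F_V(\epsilon\,|\,s_N^*=h)=\mathrm P\{V_\vartheta(x_N^*)\le\epsilon\mid s_N^*=h\}, \tag{2}$$

where $\mathrm P$ is the joint law of $\vartheta$ and the scenarios. Since $\pi$ is infinite-dimensional and hard to specify, [1] sets the exact evaluation of (2) aside. It bounds (2) in terms of the law $\pi'$ of the vector $(\mathbb P_\vartheta^N\{s_N^*=k\})_{k=0}^d$, and remarks that $\pi'$ might be learned from experience.

This raises the question studied here: how much of (2) can experience reveal? The risks of past solutions are not observed, every past problem has its own $\mathbb P_\vartheta$, and no likelihood links the complexity to the risk. We measure accuracy as follows.

*Definition 3 (closeness):* Two distribution functions $F,G$ are $(\eta,\gamma)$-*close* if $F(\epsilon)\le G(\epsilon+\eta)+\gamma$ and $G(\epsilon)\le F(\epsilon+\eta)+\gamma$ for all $\epsilon\in\mathbb R$. ★

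Thus a risk bound read from $G$ holds for $F$ after enlarging it by $\eta$ and lowering its confidence by $\gamma$. Directly from the definition, if some $G$ is $(\eta,\gamma)$-close to both $F_1$ and $F_2$, then

$$F_1(\epsilon)\le F_2(\epsilon+2\eta)+2\gamma\quad\text{for all }\epsilon. \tag{3}$$

We also use the standard estimate [17, Ch. 10, Lemma 7]

$$\frac1{\sqrt8}\le\sqrt{\frac{j(m-j)}m}\,\max_{v\in[0,1]}\binom mjv^j(1-v)^{m-j}\le\frac1{\sqrt{2\pi}},\qquad 0<j<m. \tag{4}$$

The first example below serves throughout the paper. The second shows that even exact knowledge of $\pi'$ leaves (2) undetermined at the scale $\sqrt h/N$.

*Example 1 (minimax regression):* Let $x=(w,y)\in\mathbb R^q\times[0,\infty)$ and $f(x)=y$, with ties broken by $\|w\|^2$. For $\delta=(a,b)\in\mathbb R^{q+1}$, let $\mathcal X_\delta=\{x:|b-a^Tw|\le y\}$. Under $\mathbb Q_v$, a scenario is standard Gaussian ("informative") with probability $v$ and zero otherwise. Let $K$ be the number of informative scenarios in $SP_m$. The following statements hold almost surely.

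A sub-sample with at most $q$ informative scenarios has a solution with $y=0$, which violates every informative scenario outside the sub-sample. So, if $K\le q$, the informative scenarios form the only irreducible support set, and

$$s_m^*=K,\qquad V(x_m^*)=v. \tag{5}$$

If $K>q$, every support set contains at least $q+1$ informative scenarios. By convexity, an irreducible one consists of informative constraints that are active. At most $q+1$ of these are active, because $q+2$ equations $b_i-a_i^Tw=\pm y$ have no common solution. Hence the irreducible support set is again unique, and $s_m^*=q+1$. In particular, $\mathbb Q_v$ is non-degenerate. ★

*Example 2 ($\pi'$ is not enough):* Let $2\le h\le N/2$, and take $q=h-1$ and $v=1$ in Example 1. The complexity is $h$ for all $m\ge h$, so the violation $V_0$ of $x_N^*$ is $\mathrm{Beta}(h,N-h+1)$, [4], [7, Cor. 4.5]. By (4), its density is at most $N/\sqrt h$. Let $\bar v$ be its median.

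Add a variable $y'\ge0$, minimized last. Let each scenario also impose $y'\ge\xi\,g(w,y)$, where $\xi$ is independent and uniform on $[0,1]$ and $g\ge0$ is convex. If $g=0$ at the solution, nothing changes. If $g>0$, the scenario with the largest $\xi$ joins the unique irreducible support set. It already belongs to that set with probability $h/N$, independently of the regression data. In both cases the violation is at least $V_0$.

Consider the two problems given by

$$g_1=\max\{0,\ \zeta\sqrt{1+\|w\|^2}-y\},\qquad g_2=\max\{0,w_1\}.$$

Since $V_0$ is a strictly decreasing function of $y/\sqrt{1+\|w\|^2}$, we can choose $\zeta>0$ so that $g_1=0$ exactly when $V_0\le\bar v$. By symmetry, $g_2=0$ with probability $1/2$, independently of $V_0$. (Almost surely $w_1\neq0$, as otherwise $h$ active constraints would be met with $h-1$ unknowns.)

In both problems, $s_N^*=h$ with probability $(1+h/N)/2$ and $s_N^*=h+1$ otherwise. The priors concentrated on them therefore have the same $\pi'$. Yet their conditional distributions satisfy

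$$F_1(\bar v)\ge2/3,\qquad F_2\big(\bar v+\sqrt h/(20N)\big)\le0.55.$$

By (3), no distribution function is $(\sqrt h/(40N),1/20)$-close to both. ★

The missing information turns out to lie in the complexities of sub-samples. Throughout the paper,

$$0\le h\le N/2,\qquad e^{-N}\le\gamma\le1/16,\qquad M\ge2,$$

$C$ and $c$ denote positive absolute constants, and

$$\lambda=\ln\frac1\gamma,\quad H=h+\lambda,\quad L=\max\{\lambda,\min\{\ln M,N\}\},\quad \eta_M=\frac{\sqrt{\lambda H}}N\sqrt{\frac\lambda L}. \tag{6}$$

The contributions are as follows.

- Section II formalizes experience as a record of $M$ past problems, and links sub-sample complexities to the risk.
- Section III shows that, for non-degenerate problems with $\mathrm P\{s_N^*=h\}\ge\gamma$, one bit per past problem gives an estimate that is $(C\eta_M,\gamma)$-close to (2) with confidence $1-\gamma$. For fixed $\gamma$, this goes below the barrier of Example 2 by a factor that diverges with $\min\{M,N\}$. It also yields a conditional certificate valid for every non-degenerate prior.
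- Section IV shows that, for $\gamma\le c/(h+1)^2$, the rate $\eta_M$ is optimal in all of $M,N,h,\gamma$. Keeping all past data and adding a validation set of size $N$ to each problem gains at most a constant factor in the worst case.
- Section V uses spare scenarios to treat finer conditioning events and, for $h\le N/320$, degenerate problems.

The closest earlier result is Calafiore's [7]. It expresses the moments of (2) through the complexity distributions at all sample sizes $m\ge N$, and proposes to estimate these with a simulator. Such sizes are not available from past problems with $N$ scenarios. We use the same identity, which goes back to the representation in [5], for $m\le N$. What is new is its stable inversion and the matching lower bound. In [18], repeated scenario designs are tuned from evaluations of the risks of past solutions, which we do not have.

The viewpoint is Robbins' empirical Bayes [10]. For binomial mixtures, where the likelihood is known, Wasserstein rates of order $1/N$ and $1/\sqrt{N\ln M}$ are due to [11] and [12]. Logarithmic rates for posterior quantiles in the Gaussian model are studied in [14]. By (5), binomial mixtures are a special case of our problem, and our results show that general non-degenerate programs are no harder. Selecting a measure compatible with the observed frequencies follows [7], [13]. Analyzing such an estimator by complex analysis and a two-prior argument is in the spirit of [15].

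## II. AN EMPIRICAL BAYES SETUP FOR SCENARIO OPTIMIZATION

Call $\pi$ non-degenerate if $\pi$-almost every $\mathbb P_\vartheta$ is. Past problems $\vartheta_1,\ldots,\vartheta_M$ and the present problem $\vartheta$ are drawn independently from an unknown $\pi$. Each comes with its own $N$ scenarios.

Put $U=-\ln(1-V_\vartheta(x_N^*))$ and

$$\mu(\mathrm du)=\mathrm P\{s_N^*=h,\ U\in\mathrm du\},\qquad \kappa_r=\binom{N-r}h\Big/\binom Nh .$$

The distribution (2) is obtained by normalizing $\mu$ and changing variable to $1-e^{-u}$.

*Lemma 1 (cf. [5], [7]):* If $\pi$ is non-degenerate, then $\mu$ is a measure on $[0,\infty)$ and, for every integer $r<N-h$,

$$\kappa_r\int e^{ru}\mu(\mathrm du)=\mathrm P\{s_{N-r}^*=h\}. \tag{7}$$

*Proof:* Let $G(\mathrm dv)=\mathrm P\{s_h^*=h,\ V_\vartheta(x_h^*)\in\mathrm dv\}$ and $m>h$. The set $\{1,\ldots,h\}$ is an irreducible support set of $SP_m$ exactly when $s_h^*=h$ and $x_h^*$ satisfies the other $m-h$ constraints. By uniqueness and symmetry,

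$$\mathrm P\{s_m^*=h,\ V_\vartheta(x_m^*)\in\mathrm dv\}=\binom mh(1-v)^{m-h}G(\mathrm dv).$$

This measure has no mass at $v=1$. Comparing $m=N$ with $m=N-r$ gives (7). ∎

For $r\ge0$ the right-hand side of (7) can be estimated from past problems. For $r<0$ it cannot be observed, but it is at most one. Therefore $\mu$ belongs to

$$\mathcal M=\Big\{\text{measures }\nu\ge0\text{ on }[0,\infty):\ \kappa_r\int e^{ru}\nu(\mathrm du)\le1\text{ for all integers }|r|\le N/4\Big\}.$$

Let $u_0=\sum_{i=0}^{h-1}(N-i)^{-1}\le2h/N$. We have $\kappa_r=\prod_{i=0}^{h-1}(1-r/(N-i))$, and $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$. Hence

$$\kappa_r^{-1}\le e^{ru_0+4hr^2/N^2}\quad(|r|\le N/4),\qquad\quad \kappa_r^{-1}\le e^{3hr/N}\le e^h\quad(0\le r\le N/4). \tag{8}$$

## III. LEARNING THE CONDITIONAL DISTRIBUTION OF THE VIOLATION

We first define an estimate $\hat\mu$ of $\mu$. The numerical constants are chosen to keep the proofs short and are far from the best possible.

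Let $n=\lfloor L/3200\rfloor$. If $n<80\lambda$, let $\hat\mu$ be the unit mass at $u_0$. Otherwise $L=\min\{\ln M,N\}$, and we set

$$\tau=M^{-1/4},\qquad\alpha=\lfloor N/4\rfloor,\qquad D=\begin{cases}\lfloor N/(80\sqrt{nh})\rfloor,&n<16h,\\ \lfloor\alpha/(2n)\rfloor,&n\ge16h.\end{cases}$$

Then $\tau\le e^{-800n}$ and $N\ge3200n$, which gives $D\ge1$. Put $r_j=jD$ for $j=0,\ldots,n$, and $R=nD$. In both cases $R\le N/8$.

For the $l$-th past problem, draw $J_l$ uniformly from $\{0,\ldots,n\}$, independently of the problem and its scenarios. Record the bit $Y_l=\mathbf 1\{s^*_{N-r_{J_l}}=h\}$, and form

$$\hat p_j=\frac{n+1}M\sum_{l=1}^M\mathbf 1\{J_l=j\}\,Y_l .$$

Let $\hat\mu$ be any non-zero solution of the linear feasibility problem

$$\hat\mu\in\mathcal M,\qquad\Big|\kappa_{r_j}\int e^{r_ju}\hat\mu(\mathrm du)-\hat p_j\Big|\le\tau,\quad j=0,\ldots,n, \tag{9}$$

or the unit mass at $u_0$ if there is none. Finally, $\hat F$ is the distribution function of $1-e^{-u}$ under the normalized $\hat\mu$.

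The sub-sample sizes depend on $h$. If the sequences $s_1^*,\ldots,s_N^*$ of the past problems are stored, the bits can be extracted after the present complexity has been seen.

The key step is that (9) nearly determines the measure.

*Lemma 2:* Let $n\ge80\lambda$. Suppose that $\mu,\nu\in\mathcal M$, that $\mu$ has mass at least $\gamma$, and that $\sigma=\mu-\nu$ satisfies

$$\kappa_{r_j}\Big|\int e^{r_ju}\sigma(\mathrm du)\Big|\le2\tau,\qquad j=0,\ldots,n. \tag{10}$$

Then the distribution functions of the normalized $\mu$ and $\nu$ are $(C\eta_M,\gamma)$-close.

*Proof:* For a centre $\bar u$ to be chosen, let $\Phi(z)=\int(e^{z(u-\bar u)}-1)\,\sigma(\mathrm du)$. Condition (10) controls $\Phi$ at real points. In Steps 1 and 2 we transfer this control to the imaginary axis, and find $\Omega$ such that

$$\int_{-\Omega}^{\Omega}\frac{|\Phi(\mathrm i\omega)|}{|\omega|}\,\mathrm d\omega\le\gamma^3,\qquad\Omega\ge\frac N{160}\sqrt{\frac nH}. \tag{11}$$

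*Step 1: the case $n<16h$.* Take $\bar u=u_0$ and $\Omega=R$. We have

$$\frac N{160}\sqrt{\frac nh}\le R\le\frac N{80}\sqrt{\frac nh}\le\frac N{20}.$$

Using (8) at $r=\pm5R$, and then at $r=r_j$ together with (10), gives

$$\int e^{5R|u-\bar u|}\,|\sigma|(\mathrm du)\le4e^{n/16},\qquad|\Phi(r_j)|\le4\tau e^{n/16}. \tag{12}$$

Write $y=u-\bar u$, and interpolate $z\mapsto e^{zy}-1$ at $r_0,\ldots,r_n$ with the Lagrange polynomials $\Lambda_j$. Let $|\omega|\le R$, so that $|\mathrm i\omega-r_j|\le2R$. By the Hermite–Genocchi formula, the interpolation error at $z=\mathrm i\omega$ is at most

$$|\omega|(2R)^n\frac{|y|^{n+1}e^{R|y|}}{(n+1)!}\le\frac{|\omega|}R\,2^{-n-2}e^{5R|y|},$$

where we used $(4R|y|)^{n+1}/(n+1)!\le e^{4R|y|}$. Moreover,

$$\sum_{j=1}^n|\Lambda_j(\mathrm i\omega)|\le\sum_{j=1}^n\frac{|\omega|(2R)^{n-1}}{D^n\,j!\,(n-j)!}\le\frac{|\omega|}{2R}(4e)^n .$$

Integrate against $\sigma$ and use (12) and $\Phi(0)=0$:

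$$|\Phi(\mathrm i\omega)|\le\frac{|\omega|}R\,e^{n/16}\big(2^{-n}+2\tau(4e)^n\big)\le\frac{|\omega|}R\,e^{-n/2}.$$

Since $2e^{-n/2}\le\gamma^3$, (11) follows.

*Step 2: the case $n\ge16h$.* The required frequencies can now far exceed $R$, and we use rational interpolation. Take $\bar u=0$. By (8), $\Phi$ is analytic for $\operatorname{Re}z<\alpha$, and is continuous and bounded by $4e^h$ on the closed half-plane. By (8) and (10), $|\Phi(r_j)|\le4\tau e^h$.

Consider the Blaschke product

$$B(z)=\prod_{j=0}^n\frac{z-r_j}{2\alpha-r_j-z}.$$

Its modulus is one on $\operatorname{Re}z=\alpha$ and tends to one at infinity. Also $|B'(r_j)|\ge D^nj!\,(n-j)!/(2\alpha)^{n+1}$. Since $\alpha/D\le4n$,

$$\sum_{j=1}^n\frac{|\Phi(r_j)|}{D\,|B'(r_j)|}\le4\tau e^h\cdot8n\,(16e)^n\le e^h. \tag{13}$$

The function

$$\Psi(z)=\frac{\Phi(z)}{B(z)}-\sum_{j=1}^n\frac{\Phi(r_j)}{B'(r_j)(z-r_j)}$$

has only removable singularities in the half-plane, including at $0$ because $\Phi(0)=0$, and it is bounded there. For $j\ge1$ we have $|z-r_j|\ge D$, both on the line $\operatorname{Re}z=\alpha$ and on the imaginary axis. By (13), $|\Psi|\le5e^h$ on that line, and hence in the half-plane by the Phragmén–Lindelöf principle. Using (13) once more,

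$$|\Phi(\mathrm i\omega)|\le6e^h|B(\mathrm i\omega)|.$$

Put $\omega=\alpha t$. The factor $j=0$ of $B(\mathrm i\omega)$ has modulus $|t|/\sqrt{t^2+4}$. As $r_j\le\alpha/2$, every other factor has squared modulus

$$1-\frac{4\alpha(\alpha-r_j)}{\omega^2+(2\alpha-r_j)^2}\le1-\frac2{t^2+4}.$$

Thus $|B(\mathrm i\omega)|\le|t|\,(t^2+4)^{-1/2}e^{-n/(t^2+4)}$.

Define $t_*>0$ by $t_*^2+4=n/(h+5\lambda)$, and set $\Omega=\alpha t_*$. The right-hand side is at least $8$, so $t_*^2\ge n/(10H)$ and $\Omega$ is as large as (11) requires. The function $(t^2+4)^{-1/2}e^{-n/(t^2+4)}$ increases on $[0,t_*]$, because $t^2+4\le2n$ there. Therefore the integral in (11) is at most

$$12e^h\,\frac{t_*}{\sqrt{t_*^2+4}}\,e^{-(h+5\lambda)}\le12\gamma^5\le\gamma^3 .$$

*Step 3: smoothing.* Let $k=\lceil\lambda\rceil$ and $\operatorname{sinc}t=(\sin t)/t$. Let $Z$ have density proportional to $\operatorname{sinc}^{2k}(\Omega z/(2k))$. Its characteristic function $\varphi$ vanishes outside $[-\Omega,\Omega]$.

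We have $\operatorname{sinc}^{2k}t\ge1-kt^2/3$ for $|t|\le k^{-1/2}$, and $\operatorname{sinc}^{2k}t\le t^{-2k}$ everywhere. With $\eta'=2ek/\Omega$, these give

$$\Pr\{|Z|>\eta'\}\le\frac{2e^{1-2k}/(2k-1)}{16/(9\sqrt k)}\le4\gamma^2\le\frac\gamma4 .$$

Let $g_t(u)=\Pr\{u+Z\le t\}$. Fourier inversion gives

$$g_t(u)-g_t(\bar u)=-\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{e^{\mathrm i\omega(u-\bar u)}-1}{\mathrm i\omega}\,e^{\mathrm i\omega(\bar u-t)}\varphi(\omega)\,\mathrm d\omega .$$

By (11) and by (10) with $j=0$, it follows that $|\int g_t\,\mathrm d\sigma|\le2\tau+\gamma^3/(2\pi)\le\gamma^3$. The masses of $\mu$ and $\nu$ differ by at most $2\tau$. So the means of $g_t$ under the two normalized measures differ by at most $(\gamma^3+2\tau)/\gamma\le\gamma/2$. Finally,

$$\mathbf 1\{u\le t\}-\gamma/4\ \le\ g_{t+\eta'}(u)\ \le\ \mathbf 1\{u\le t+2\eta'\}+\gamma/4 .$$

The two distribution functions are therefore $(2\eta',\gamma)$-close, and $2\eta'\le C\eta_M$ by (11). ∎

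*Theorem 1:* (a) Let $\pi$ be non-degenerate with $\mathrm P\{s_N^*=h\}\ge\gamma$. With probability at least $1-\gamma$, $\hat F$ is $(C\eta_M,\gamma)$-close to $F_V(\cdot\,|\,s_N^*=h)$.

(b) Suppose instead that each $\vartheta_l$ is chosen arbitrarily on the basis of the preceding problems, that $\mathbb P_{\vartheta_l}$ is non-degenerate, and that its scenarios are drawn afresh. Let $\pi_M$ be the empirical distribution of $\vartheta_1,\ldots,\vartheta_M$. With probability at least $1-\gamma$ the following holds: if $\mathrm P\{s_N^*=h\}\ge\gamma$ under the prior $\pi_M$, then $\hat F$ is $(C\eta_M,\gamma)$-close to (2) computed under $\pi_M$.

*Proof:* The map $u\mapsto1-e^{-u}$ is increasing and 1-Lipschitz on $[0,\infty)$, so it suffices to prove closeness in the variable $u$.

Suppose first that $n<80\lambda$, so that $\eta_M\ge c\sqrt{\lambda H}/N$. Put $r=\lfloor\frac N4\sqrt{\lambda/H}\rfloor$. If $r=0$, then $\sqrt{\lambda H}/N>\lambda/4$, and the claim is trivial because risks lie in $[0,1]$. Otherwise $r\ge\frac N8\sqrt{\lambda/H}$, and Markov's inequality with (8) gives

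$$\mu\big\{|u-u_0|>32\sqrt{\lambda H}/N\big\}\le2e^{\lambda/4-4\lambda}\le\gamma^2 .$$

Dividing by the mass of $\mu$ proves the claim, for $\pi$ as well as for $\pi_M$.

Now let $n\ge80\lambda$. In case (a), $\hat p_j$ is an average of independent variables in $[0,n+1]$ with mean $\mathrm P\{s^*_{N-r_j}=h\}$. In case (b), the average of their conditional means given the past is this same probability under $\pi_M$. By Lemma 1 and the Azuma–Hoeffding inequality, $\mu$ satisfies (9) except with probability

$$2(n+1)\exp\big(-2\sqrt M/(n+1)^2\big)\le e^{-n}\le\gamma .$$

When it does, Lemma 2 applies to $\mu$ and $\hat\mu$. ∎

Part (b) requires no prior to exist. It covers a receding-horizon loop in which the current state determines the next problem.

We next obtain a conditional certificate that needs no lower bound on $\mathrm P\{s_N^*=h\}$. Let $\beta=6\gamma$, let $\eta=C\eta_M$ be as in Theorem 1, and let $\hat p$ be the fraction of past problems with $s_N^*=h$. Define

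$$\hat\epsilon=\begin{cases}1,&\hat p<2\gamma,\\ \min\{\epsilon:\hat F(\epsilon)\ge1-4\gamma\}+\eta,&\hat p\ge2\gamma.\end{cases}$$

*Corollary 1:* Let $M\ge\gamma^{-3}$. For every non-degenerate $\pi$ with $p=\mathrm P\{s_N^*=h\}>0$,

$$\Pr\{V_\vartheta(x_N^*)>\hat\epsilon\mid s_N^*=h\}\le\beta,$$

where the probability is over the past problems and the present one. If $p\ge\beta/2$, then $\hat\epsilon\le\epsilon_\pi+2\eta$ with probability at least $1-\beta/3$, where $\epsilon_\pi$ is the $(1-\beta/2)$-quantile of (2) under the true prior.

*Proof:* By Hoeffding's inequality, each of the events $\hat p\ge p+\gamma$ and $\hat p\le p-\gamma$ has probability at most $e^{-2M\gamma^2}\le\gamma$.

If $p<\gamma$, then $\hat\epsilon=1$ except with probability $\gamma$. If $p\ge\gamma$, the closeness in Theorem 1 fails with probability at most $\gamma$, and otherwise gives $F_V(\hat\epsilon\,|\,s_N^*=h)\ge1-5\gamma$. Since the past is independent of the present problem, the first claim follows.

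If $p\ge3\gamma$, closeness and $\hat p\ge2\gamma$ hold together with probability at least $1-2\gamma$. Then $\hat F(\epsilon_\pi+\eta)\ge1-4\gamma$, which gives the second claim. ∎

## IV. OPTIMALITY OF THE RATE

One might expect to do much better by keeping the past data, or by validating each past solution. In the worst case this is not so.

*Theorem 2:* Let $\gamma\le c/(h+1)^2$. For the program of Example 1 with $q=h$, there are two non-degenerate priors, both with $\mathrm P\{s_N^*=h\}\ge\gamma$, with the following property. Any estimator that sees $2N$ scenarios from each of the $M$ past problems fails to be $(c\eta_M,\gamma)$-close to $F_V(\cdot\,|\,s_N^*=h)$ with probability at least $0.49$ under one of them. If $\ln M\ge N$, the two priors induce exactly the same law of $2N$ scenarios.

*Proof:* Take $c$ small enough that $\lambda\ge10$. Index the problems by $\phi\in\mathbb R$, with scenario distribution $\mathbb Q_{\sin^2\phi}$. By Example 1, the event $s_N^*=h$ has probability

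$$\ell(\phi)=\binom Nh\sin^{2h}\!\phi\,\cos^{2(N-h)}\!\phi,$$

and on this event the violation is $\sin^2\phi$. We construct a signed measure that is almost invisible in the data, but moves probability across a gap in the values of $\phi$.

*Step 1: the signed measure.* Define $\phi_0\in(0,\pi/2)$ by $\sin^2\phi_0=(h+\lambda/48)/N$, and put

$$k=\lceil\lambda\rceil,\qquad\Omega=100\sqrt{NL},\qquad\rho=\frac\lambda{8\Omega},\qquad z_*=\frac{4ek}\Omega .$$

Then $\rho<z_*\le0.12\sqrt{\lambda/N}\le\phi_0\le0.81$, so $[\phi_0-z_*,\phi_0+z_*]\subset[0,\pi/2]$. Comparing $\ell(\phi_0)$ with the maximum in (4), which equals one if $h=0$, gives

$$\ell(\phi_0)^2\ge\frac1{8(h+1)}\Big(1-\frac{\lambda}{48(N-h)}\Big)^{2(N-h)}\ge\frac{\gamma^{1/12}}{8(h+1)}. \tag{14}$$

Let $T(z)=\cos(\Omega\sqrt{z^2-\rho^2})$, a classical entire analogue of the Chebyshev polynomials (see [16] for background), and let

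$$\Gamma(z)=\frac\Omega{32k^2}\cdot\frac{\operatorname{sinc}^{2k}(\Omega z/(4k))}{T(z)}.$$

The zeros of $T$ are $\pm\sqrt{\rho^2+(j+\frac12)^2\pi^2/\Omega^2}$, $j\ge0$. They are real and simple, they avoid $[-\rho,\rho]$, and $|T'|\ge\Omega$ at each of them. Let $c_z$ be the residue of $\Gamma$ at the zero $z$.

We use the bound $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}\min\{1,1/|t|\}$ for complex $t$. Together with $\sum_{j\ge0}(j+\frac12)^{-2}=\pi^2/2$, it gives

$$\sum_z|c_z|\le\frac12,\qquad\sum_{|z|>z_*}|c_z|\le\frac12e^{2-2k}\le4\gamma^2. \tag{15}$$

Let $\sigma$ be the real signed measure with mass $-c_z\,\ell(\phi_0-z)$ at $\phi_0+z$, for each zero $z$. Since $0\le\ell\le1$ on the real line, these masses also obey (15).

*Step 2: invisibility.* Let $\mathcal F$ be the set of functions

$$Q(\phi)=\sum_{j=0}^{2N}\psi_j\binom{2N}j\sin^{2j}\!\phi\,\cos^{2(2N-j)}\!\phi,\qquad|\psi_j|\le1 .$$

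The number of informative scenarios is sufficient for $\phi$. So $\mathcal F$ contains the expectation of every statistic of $2N$ scenarios that is bounded by one. In particular, it contains $1$ and $\ell$.

For complex $\phi$ we have $|\sin\phi|^2+|\cos\phi|^2=\cosh(2\operatorname{Im}\phi)$. Hence, for $Q\in\mathcal F$,

$$|Q(\phi_0+z)\,\ell(\phi_0-z)|\le\cosh^{3N}(2\operatorname{Im}z).$$

Next, $|\operatorname{Im}\sqrt{z^2-\rho^2}|\ge|\operatorname{Im}z|$. This follows from $2(\operatorname{Im}t)^2=|t^2|-\operatorname{Re}t^2$ and the triangle inequality. So on the lines $\operatorname{Im}z=\pm Y$, with $\Omega Y\ge1$,

$$|T(z)|\ge\sinh(\Omega Y)\ge\frac{e^{\Omega Y}}3,\qquad|\Gamma(z)|\le\frac{3e^{-\Omega Y/2}}{2\Omega|z|^2}.$$

Apply the residue theorem to $\Gamma(z)Q(\phi_0+z)\ell(\phi_0-z)$ on the strip between these lines. The vertical sides at $\operatorname{Re}z=\pm j\pi/\Omega$ contribute nothing as $j\to\infty$. Indeed, there $T(z)=\cos\Omega z+o(1)$ and $|\cos\Omega z|\ge1$, while the numerator tends to zero. We obtain

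$$\Big|\int Q\,\mathrm d\sigma\Big|\le\frac32\cosh^{3N}(2Y)\,e^{-\Omega Y/2}. \tag{16}$$

With $Y=\Omega/(24N)$ and $\cosh2Y\le e^{2Y^2}$, the right-hand side is at most $e^{-100L}$. If $L=N$, then $\Omega=100N$, and letting $Y\to\infty$ shows that $\int Q\,\mathrm d\sigma=0$.

*Step 3: mass moved across the gap.* Apply the residue theorem with $Q=\ell$ and $Y=\Omega/(24N)$ to the right half of the strip. The horizontal sides are bounded as in (16). On the imaginary axis, $\ell(\phi_0+\mathrm iy)\ell(\phi_0-\mathrm iy)=|\ell(\phi_0+\mathrm iy)|^2$. Hence

$$\int_{\phi>\phi_0}\ell\,\mathrm d\sigma\ \ge\ \frac1{2\pi}\int_{-Y}^Y\Gamma(\mathrm iy)\,|\ell(\phi_0+\mathrm iy)|^2\,\mathrm dy-e^{-100L}.$$

The integrand is positive, because $T(\mathrm iy)=\cosh(\Omega\sqrt{y^2+\rho^2})$ and $\operatorname{sinc}\ge1$ on the imaginary axis. Moreover $|\ell(\phi_0+\mathrm iy)|\ge\ell(\phi_0)$, since $|\sin|$ and $|\cos|$ increase away from the real axis. For $|y|\le1/\Omega$ we have $T(\mathrm iy)\le e\,\gamma^{-1/8}$. Keeping only this range and using (14),

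$$\int_{\phi>\phi_0}\ell\,\mathrm d\sigma\ \ge\ \frac{\gamma^{1/4}}{2200\,k^2(h+1)}-\gamma^{100}\ \ge\ 3\gamma. \tag{17}$$

The last inequality holds when $c$ is small enough, because $1/(h+1)\ge\gamma^{1/2}$ and $k=\lceil\ln(1/\gamma)\rceil$.

*Step 4: the priors.* Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Complete each to a probability measure $\pi_\pm$ by placing the missing mass at $\phi=\pi/2$, where $\ell=0$.

By (16), applied to $Q$ and to $1$, the laws of $2N$ scenarios under $\pi_+$ and $\pi_-$ are within $e^{-100L}$ in total variation, and they coincide if $L=N$. If $L<N$, then $M\le e^L$. In both cases the laws of the whole record are within $e^{-99L}$.

Let $p_\pm=\int\ell\,\mathrm d\sigma_\pm$ be the probabilities of $s_N^*=h$. By (17), $p_+\ge3\gamma$, and by (16), $|p_+-p_-|\le\gamma^{100}$. So both are at least $\gamma$.

Put $\epsilon_1=\sin^2(\phi_0-\rho)$ and $\epsilon_2=\sin^2(\phi_0+\rho)$, and let

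$$A_+=\mathrm P_+\{V>\epsilon_2,\ s_N^*=h\},\qquad A_-=\mathrm P_-\{V>\epsilon_1,\ s_N^*=h\}.$$

Among the atoms of $\sigma$ within distance $z_*$ of $\phi_0$, those to the right have violation above $\epsilon_2$ and those to the left have violation below $\epsilon_1$. The other atoms have total absolute mass at most $4\gamma^2$. Thus (17) gives $A_+-A_-\ge3\gamma-4\gamma^2$. The conditional distributions $F_\pm$ therefore satisfy

$$F_-(\epsilon_1)-F_+(\epsilon_2)=\frac{A_+}{p_+}-\frac{A_-}{p_-}\ge\frac{A_+-A_--|p_+-p_-|}{p_+}>2\gamma .$$

On the other hand,

$$\epsilon_2-\epsilon_1=\sin2\phi_0\,\sin2\rho\ge\sqrt{\frac H{48N}}\;\rho\ge\frac{\eta_M}{5600}.$$

By (3), no distribution function is $(\eta_M/11200,\gamma)$-close to both $F_+$ and $F_-$. The two success probabilities of any estimator then sum to at most $1+e^{-99L}$, which proves the theorem. ∎

In the range $\gamma\le c/(h+1)^2$, Theorems 1 and 2 give the worst-case value of experience up to absolute constants. The first factor of $\eta_M$ in (6) is the accuracy available with no experience. To improve on it by a large factor $t$, it is necessary and sufficient that $\ln M$ be of order $t^2\ln(1/\gamma)$, as long as $t\le c\sqrt{N/\lambda}$. No amount of experience improves it by more than order $\sqrt{N/\lambda}$.

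This logarithmic rate concerns the whole distribution. Some summaries are much cheaper. For instance, (7) with $r=1$ expresses the conditional mean of $1/(1-V)$ through a ratio of two observable probabilities.

## V. FINER CONDITIONING AND DEGENERATE PROGRAMS

Non-degeneracy cannot be dropped from Theorem 1. In Example 1, take $q=h\ge1$, Gaussian $a$, and $b=a^Tw_0$ with $w_0\neq0$. Then $s_m^*=h$ and $V(x_m^*)=0$ for all $m\ge h$. The choice $q=h-1$, $v=1$ produces the same bits and a Beta-distributed violation.

A different bit overcomes this difficulty when past problems can supply spare scenarios. It also allows conditioning on more than the complexity. Let $A\subseteq\{s_N^*=h\}$ be any event defined by the $N$ scenarios and invariant under their permutations. For example, $A$ may also prescribe a range for the optimal cost.

Given $0\le r<N-h$, put $m=N-r$ and perform the following *refill test*.

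1. If $s_m^*\ne h$, return $0$.
2. Scan further scenarios, skipping those violated by $x_m^*$, until $r$ have been kept. Append these to the first $m$.
3. Choose uniformly at random a smallest support set $I$ of the resulting sample of size $N$. Return $1$ if this sample lies in $A$ and $I\subseteq\{1,\ldots,m\}$, and return $0$ otherwise.

*Theorem 3:* Let $\mathrm P(A)\ge\gamma$. One refill test per past problem gives an estimate that, with probability at least $1-\gamma$, is $(\eta,\gamma)$-close to the distribution of $V_\vartheta(x_N^*)$ given $A$, where

- (a) $\eta=C\eta_M$ if $\pi$ is non-degenerate;
- (b) $\eta=C\eta_M\max\{1,\sqrt{H/L}\}$ for arbitrary $\pi$, provided that $h\le N/320$.

In both cases a test uses on average at most $C\sqrt{(h+1)L}$ scenarios beyond the first $N$.

*Proof:* Let $\mu_A(\mathrm du)=\mathrm P(A\cap\{U\in\mathrm du\})$. On $\{s_m^*=h\}$ with $m>h$, the solution of a support set satisfies a scenario outside that set. For each fixed index set, this has probability zero when the violation is one. So $V_\vartheta(x_m^*)<1$ almost surely on this event, and the test terminates.

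Given $\vartheta$, the sample produced in step 2 has density

$$\mathbf 1\{s_m^*=h\}\ \mathbf 1\{x_m^*\text{ satisfies the last }r\text{ constraints}\}\ (1-V_\vartheta(x_m^*))^{-r}$$

with respect to $\mathbb P_\vartheta^N$. If the sample lies in $A$ and $I\subseteq\{1,\ldots,m\}$, then $x_m^*=x_N^*$ and both indicators equal one. By permutation invariance,

$$\Pr\{\text{the test returns }1\}=\mathrm E\big[\mathbf 1_A\,\mathbf 1\{I\subseteq\{1,\ldots,m\}\}\,e^{rU}\big]=\kappa_r\int e^{ru}\mu_A(\mathrm du). \tag{18}$$

This replaces (7) for $r\ge0$, with no assumption of non-degeneracy.

In case (a), $\mu_A\le\mu$, so $\mu_A\in\mathcal M$. The proof of Theorem 1 applies unchanged with the new bits.

In case (b), impose in $\mathcal M$ only the constraints with $r\ge0$, which $\mu_A$ satisfies by (18). There are three regimes.

- If $n<80\lambda$, take the unit mass at $0$ as the estimate. For $N\ge4$, (8) gives $\mu_A\{u>(h+2\lambda)/\lfloor N/4\rfloor\}\le\gamma^2$. The error is thus at most $CH/N\le C\eta_M\sqrt{H/L}$. For $N<4$ the claim is trivial.
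- If $n\ge80\lambda$ and $n\ge16h$, nothing changes, since Steps 2 and 3 of Lemma 2 use no constraint with $r<0$.
- If $80\lambda\le n<16h$, take $D=\lfloor N/(320h)\rfloor\ge1$ and $\bar u=0$. Then $R\le N/20$ and $15hR/N\le n/16$, so (12) follows from the second bound in (8). Steps 1 and 3 of Lemma 2 apply with $\Omega=R\ge nN/(640h)$. The error is at most $C\lambda H/(NL)=C\eta_M\sqrt{H/L}$.

It remains to count the skipped scenarios. Tests are run only when $n\ge80\lambda$. Let $U_m=-\ln(1-V_\vartheta(x_m^*))$ on $\{s_m^*=h\}$, and $U_m=0$ elsewhere. The expected number of skipped scenarios is $r\,\mathrm E[e^{U_m}-1]$.

Let $j=\lfloor(m-h)/2\rfloor\ge N/8$. Apply (18) with $(m,j)$ in place of $(N,r)$ and with $A=\{s_m^*=h\}$. This gives

$$\mathrm E[e^{jU_m}]\le1+\binom mh\Big/\binom{m-j}h\le2^{h+1}.$$

By Jensen's inequality, $\mathrm E[e^{U_m}-1]\le2^{8(h+1)/N}-1\le C(h+1)/N$. Finally, $R(h+1)/N\le C\sqrt{(h+1)L}$ for each of the three choices of $D$. ∎

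Part (b) requires no non-degeneracy, like the setting of [1], and it has the rate of Theorem 1 as soon as $L\ge H$. We do not know the optimal rate for degenerate programs when $L<H$, or when no spare scenarios are available.
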